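# Human–AI Hypothesis Testing within a Constant of the Optimal Cost: Paced Scoring and Deferred Escalation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population proportion can be tested by combining cheap, noisy AI reports with expensive, exact human labels. Ham, Zhao, Jasin, and Yang (2026) posed this as a cost-minimization problem over a prepaid pool of items and solved it to first order in $L=\max\{\log(1/\alpha),\log(1/\beta)\}$, where $\alpha$ and $\beta$ are the error targets. Their general bound on the excess cost is $\widetilde O(\sqrt L)$. We determine the optimal cost up to an additive constant. We prove a lower bound that charges for the variance of the evidence as well as its mean. We match it with PACE, a policy that has no tuning parameters and meets both error targets at finite samples. The constant gap holds for every instance of the model, under a much weaker condition than the earlier assumption of balanced errors. When the log-errors grow in fixed proportion, the optimal cost is $\kappa_1L+\kappa_2\sqrt L-\kappa_3\log L+O(1)$, with explicit coefficients. The earlier lower bound is then either tight up to a constant or too small by order $\sqrt L$, and we determine which case holds.

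## 1. Introduction

An auditor who must certify the failure rate of an AI system has two sources of evidence about each output. An automated judge is cheap but makes mistakes. An expert is reliable but costly. The auditor can also consult the judge first and then decide whether its verdict deserves a second look.

Ham et al. (2026) turn this into a design problem. The auditor pays in advance for a pool of items, queries the judge and the expert adaptively, and decides between two values of the population proportion. The objective is the larger of the two expected costs, subject to type-I and type-II error targets $\alpha$ and $\beta$. Write $C^*$ for the optimal value, which is of order $L$.

Their main theorem (their Theorem 4) assumes that $\log(1/\alpha)$ and $\log(1/\beta)$ have the same order. It shows that their policy, SCALE, costs $(1+o(1))\,\mathrm{LB}$, where $\mathrm{LB}$ is an information-theoretic lower bound on $C^*$. Their Corollary 1 bounds the additive gap by $\widetilde O(\sqrt L)$ in general. It gives a polylogarithmic gap when the smallest admissible pool already contains a large reserve of unused items.

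These results do not say whether the gap is due to the policy or to the bound. We therefore ask: *What is the optimal cost beyond first order, and which policy attains it?*

**Contributions and main results.** First, we sharpen the lower bound. A finite pool makes fluctuations in the evidence costly, because a run of weak evidence must be made up from a dearer source. Theorem 1 quantifies this cost for every adaptive policy, including policies that revisit items.

Second, we construct PACE (Pool-Aware Cost-Efficient Escalation). It compares the evidence still needed with the number of items still available and chooses its queries to keep pace. If the pool runs out, it verifies earlier AI reports one at a time. Our main result, Theorem 3, shows that for all $\alpha,\beta\le1/4$,

$$
\text{worst-case expected cost of PACE}\ \le\ C^*+K\Big(1+\beta\log\frac1\alpha+\alpha\log\frac1\beta\Big),
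$$

where $K$ does not depend on $\alpha$ or $\beta$. It also gives a formula for $C^*$ with the same accuracy. Under the assumptions of Ham et al., the excess cost is therefore $O(1)$ and the ratio to the optimum is $1+O(1/L)$. No reserve or nondegeneracy condition is needed. First-order optimality holds for all $\alpha,\beta\to0$, balanced or not.

Third, we expand $C^*$ into terms of order $L$, $\sqrt L$ and $\log L$, with bounded remainder (Theorem 4). When the $\sqrt L$ term is present, no policy comes within $o(\sqrt L)$ of $\mathrm{LB}$. We also identify instances in which SCALE, tuned as in its optimality theorem, exceeds $C^*$ by more than any multiple of $\sqrt L$. A constant gap thus requires changes to both the bound and the policy.

**Relation to existing approaches.** We take from Ham et al. the model, the pool-size floor, and the device of reserving part of the error budget for a terminal test. The pacing rule adapts the budget-ratio policy of Arlotto and Gurvich (2019). The main new ingredients are a leave-one-out lower bound with a random price for evidence, the deferred verification stage, and a stability estimate for the floor.

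**Organization of the paper.** Section 2 discusses earlier work and Section 3 states the model. Sections 4 and 5 give the lower bound and the policy. Section 6 expands the optimal cost, and Section 7 concludes. All proofs are in the e-companion that follows the references.

## 2. Literature Review

Our analysis draws on three lines of work.

### 2.1. Inference with AI Reports and Human Verification

Double sampling (Tenenbein 1970) and prediction-powered inference (Angelopoulos et al. 2023) combine many fallible measurements with fewer exact ones. Ham et al. (2026) add adaptive querying, stopping and a prepaid pool. To our knowledge, their bounds are the best available for this model.

Li et al. (2026) obtain sharp remainder orders for a related problem, in which several language models are queried repeatedly and delay is penalized. Their queries are unlimited in number. Here the finite pool is the source of both correction terms.

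### 2.2. Sequential Design beyond First Order

Likelihood-ratio stopping is due to Wald (1945), and choosing the experiment for the currently favored hypothesis is due to Chernoff (1959). Nitinawarat and Veeravalli (2015) and Vershinin et al. (2025) treat unequal costs at first order. Keener (1984) and Lalley and Lorden (1986) study finer efficiency questions for repeatable experiments. For a single information source, Li and Tan (2020) find a square-root correction under a probabilistic deadline.

In our problem the deadline is hard and is itself purchased. It can be met by switching to faster but dearer sources, and the second-order term is the expected cost of that switch.

### 2.3. Bounded Regret in Online Allocation

Adaptive policies achieve bounded regret in several allocation problems (Jasin and Kumar 2012, Arlotto and Gurvich 2019, Bumpensanti and Wang 2020, Vera and Banerjee 2021). We use the midpoint thresholds of Arlotto and Gurvich, and we verify our policy by an approximate Bellman inequality in the spirit of Vera et al. (2021). Vera and Banerjee explain the square-root gap of a degenerate fluid program through a random choice between two dual solutions. That mechanism is also at work here.

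The degenerate cases in that literature are measured against a decision maker with hindsight. Such a benchmark is too weak for us, since evidence is seen only after it is bought and a clairvoyant would buy only favorable evidence. Our lower bound is instead related to information-relaxation duality (Brown et al. 2010).

## 3. Model Setup

We use the model of Ham et al. (2026). Item $i$ has a hidden label $X_i\in\{0,1\}$. Under $H_h$, $h\in\{0,1\}$, the label is Bernoulli$(p_h)$, where $0<p_0<p_1<1$.

### 3.1. AI Outputs

Item $i$ also has an AI report $R_i$ in a finite set $\mathcal R$. The following assumption is in force throughout.

**Assumption 1.** Under each hypothesis the pairs $(X_i,R_i)$ are i.i.d. The probabilities $f_x(r)=\mathbb P(R_i=r\mid X_i=x)$ are known, strictly positive, and the same under both hypotheses.

Set $g_h(r)=p_hf_1(r)+(1-p_h)f_0(r)$ and $q_h(r)=p_hf_1(r)/g_h(r)$. The log-likelihood ratios of a label and of a report are

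$$
\ell_X(x)=\log\frac{p_1^x(1-p_1)^{1-x}}{p_0^x(1-p_0)^{1-x}},\qquad \ell_R(r)=\log\frac{g_1(r)}{g_0(r)}.
$$

Both are bounded in absolute value by $B=\max_x|\ell_X(x)|$, because $e^{\ell_R(r)}$ is a weighted average of $e^{\ell_X(0)}$ and $e^{\ell_X(1)}$. With $\mathrm{kl}$ denoting the Bernoulli Kullback–Leibler divergence, put

$$
J_h=\mathrm{kl}(p_h\Vert p_{1-h}),\qquad d_h(r)=\mathrm{kl}(q_h(r)\Vert q_{1-h}(r)).
$$

Every $d_h(r)$ is positive, since $q_0(r)<q_1(r)$.

### 3.2. Feasible Policies

A policy $\pi$ first fixes a number $N^\pi$ of items. It then makes queries adaptively and in any order, possibly using an independent random seed $U$. An AI query on item $i$ reveals $R_i$, and a human query reveals $X_i$. Each query can be made at most once per item. The policy ends with a decision $\widehat H\in\{0,1\}$. It is *feasible* if

$$
\mathbb P_0(\widehat H=1)\le\alpha,\qquad \mathbb P_1(\widehat H=0)\le\beta .
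$$

We always take $\alpha,\beta\in(0,1/4]$ and write

$$
u_1=\log\frac1\alpha,\quad u_0=\log\frac1\beta,\quad L=\max\{u_0,u_1\},\quad \omega=\beta u_1+\alpha u_0 .
$$

The errors are *balanced* if $\min\{u_0,u_1\}\ge\epsilon L$ for a fixed $\epsilon>0$. This is Assumption 3 of Ham et al. It implies $\omega\le2Le^{-\epsilon L}$. The quantity $\omega$ also stays bounded in very unbalanced regimes, such as $\alpha=e^{-1/\beta}$.

### 3.3. Optimal Cost

An item costs $c_{\rm data}>0$, an AI query costs $c_{\rm AI}>0$, and a human query costs $c_{\rm H}>0$. Let $Q^\pi$ be the total spent on queries and let $C^\pi=c_{\rm data}N^\pi+Q^\pi$. The optimal cost is

$$
C^*(\alpha,\beta)=\inf_{\pi\text{ feasible}}\ \max_{h}\mathbb E_h[C^\pi].
$$

The letter $K$ denotes a finite constant that depends only on the primitives $(p_0,p_1,f_0,f_1,c_{\rm data},c_{\rm AI},c_{\rm H})$. Its value may change from line to line.

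## 4. Lower Bound on the Optimal Cost

We first recall the floor on the pool size. We then describe what can be done with a single item, and use that description to bound the query cost of an arbitrary policy.

### 4.1. The Pool-Size Floor

Let $N_{\rm fix}(\alpha,\beta)$ be the least number of labels on which some randomized test meets both error targets. By the Neyman–Pearson lemma, a randomized threshold test on the label sum achieves it.

**Lemma 1 (Pool floor; Ham et al. 2026).** *Every feasible policy has $N^\pi\ge N_{\rm fix}(\alpha,\beta)$. Moreover, $L/K\le N_{\rm fix}(\alpha,\beta)\le KL$.*

### 4.2. One-Item Rules and the Cost Frontier

A *rule* $a$ prescribes how to treat one item. The table lists the rules, with the evidence $Z_i(a)$ and the cost $C_i(a)$ that each produces on item $i$.

| Rule | Action | $Z_i(a)$ | $C_i(a)$ |
|---|---|---|---|
| $\mathsf{skip}$ | no query | $0$ | $0$ |
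| $\mathsf H$ | human query | $\ell_X(X_i)$ | $c_{\rm H}$ |
| $E\subseteq\mathcal R$ | AI query, then human query if $R_i\in E$ | $\ell_X(X_i)$ if $R_i\in E$, otherwise $\ell_R(R_i)$ | $c_{\rm AI}+c_{\rm H}\mathbf 1\{R_i\in E\}$ |

The evidence in favor of $H_h$ is $Z_i^h(a)=(2h-1)Z_i(a)$. Being a log-likelihood ratio, it satisfies $\mathbb E_he^{-Z_i^h(a)}=1$. Define $I_h(a)=\mathbb E_hZ_i^h(a)$ and $c_h(a)=\mathbb E_hC_i(a)$. By the chain rule,

$$
I_h(E)=J_h-\sum_{r\notin E}g_h(r)d_h(r),\qquad c_h(E)=c_{\rm AI}+c_{\rm H}\sum_{r\in E}g_h(r). \tag{1}
$$

The *cost frontier* $\gamma_h$ is the lower convex envelope, on $[0,J_h]$, of the points $(I_h(a),c_h(a))$. It is piecewise linear with $\gamma_h(0)=0$. Denote its breakpoints and successive slopes by

$$
0=x_{h,0}<x_{h,1}<\dots<x_{h,m_h}=J_h,\qquad 0<\lambda_{h,1}<\dots<\lambda_{h,m_h}.
$$

Put $\delta_{h,j}=\lambda_{h,j+1}-\lambda_{h,j}$ for $1\le j<m_h$.

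**Lemma 2 (Vertex rules).** *For $1\le j\le m_h$, exactly one rule $a_{h,j}$ has information $x_{h,j}$ and cost $\gamma_h(x_{h,j})$. The last of these rules is $a_{h,m_h}=\mathsf H$. The evidence $Z_i(a_{h,j})$ is nonconstant under both hypotheses.*

Let $\sigma_{h,j}>0$ be the standard deviation of $Z_i(a_{h,j})$ under $H_h$. Define

$$
\Gamma_h(t,n)=\lambda_{h,1}t+\sum_{j=1}^{m_h-1}\delta_{h,j}\,(t-nx_{h,j})^+ . \tag{2}
$$

For $0\le t\le nJ_h$ this equals $n\gamma_h(t/n)$, the least cost of a mixture of rules that yields expected evidence $t$ from $n$ items. Randomized escalation is a mixture of the rules $E$, so (2) is the value of the sensing program of Ham et al. With $\bar u_1=\mathrm{kl}(1-\beta\Vert\alpha)$ and $\bar u_0=\mathrm{kl}(1-\alpha\Vert\beta)$, their lower bound reads

$$
\mathrm{LB}(\alpha,\beta)=\min_{N\ge N_{\rm fix}(\alpha,\beta)}\Big\{c_{\rm data}N+\max_h\Gamma_h(\bar u_h,N)\Big\}.
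$$

### 4.3. Supporting Results for the Lower Bound

A policy may score many items before it decides which ones to verify. Even so, once everything outside item $i$ is fixed, it treats item $i$ according to a single rule.

**Lemma 3 (One-item reduction).** *Fix a policy and let $\mathcal G_i=\sigma\big(U,(X_l,R_l)_{l\ne i}\big)$. There are $\mathcal G_i$-measurable rules $A_i$, $1\le i\le N^\pi$, such that $Q^\pi\ge\sum_iC_i(A_i)$. The log-likelihood ratio of $H_1$ to $H_0$ for the seed and the observed history is $S=\sum_iZ_i(A_i)$.*

The bound $\mathrm{LB}$ uses the fact that $S$ must be large on average. We need the stronger fact that it can rarely fall short.

**Lemma 4 (Evidence shortfall).** *Every feasible policy satisfies $\mathbb E_h\big[(u_h-(2h-1)S)^+\big]\le2+\omega$ for $h=0,1$.*

### 4.4. A Variance-Corrected Lower Bound

Let $\zeta$ be a standard normal variable. Define

$$
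\widetilde\Gamma_h(t,n)=\lambda_{h,1}t+\sum_{j=1}^{m_h-1}\delta_{h,j}\,\mathbb E\big(t-nx_{h,j}-\sigma_{h,j}\sqrt n\,\zeta\big)^+ \tag{3}
$$

and

$$
\widetilde C(\alpha,\beta)=\min_{N\ge N_{\rm fix}(\alpha,\beta)}\Big\{c_{\rm data}N+\max_h\widetilde\Gamma_h(u_h,N)\Big\}. \tag{4}
$$

In (3), every unit of evidence costs at least $\lambda_{h,1}$. A surcharge $\delta_{h,j}$ applies to whatever rule $a_{h,j}$ would fail to deliver if it were used on the whole pool. Jensen's inequality gives $\widetilde\Gamma_h\ge\Gamma_h$.

**Theorem 1 (Variance-corrected lower bound).** *Every feasible policy satisfies*

$$
\mathbb E_h[Q^\pi]\ge\widetilde\Gamma_h(u_h,N^\pi)-K(1+\omega),\qquad h=0,1.
$$

*Consequently, $C^*(\alpha,\beta)\ge\widetilde C(\alpha,\beta)-K(1+\omega)$.*

The proof values evidence at a random price between two adjacent slopes. The price is high when the vertex rule would have fallen short on the realized pool, and low otherwise. It depends so weakly on any single item that no deviation on that item is profitable.

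## 5. A Sequential Policy with Bounded Excess Cost

### 5.1. High-Level Description of PACE

PACE runs one likelihood-ratio test through two stages. In the *pacing stage* it visits the items in order. It divides the distance to the favored boundary by the number of remaining items, and it uses the vertex rule whose information is nearest to that ratio.

If the pool runs out, the *recall stage* sends unverified items to the human one at a time, and the same test continues. A small shortfall therefore needs only a few extra labels. In SCALE, by contrast, exhausting the pool triggers a fallback that can cost order $L$, so the pool needs a buffer.

### 5.2. Policy Construction

Reserve the error budgets $\alpha'=\alpha^{1+1/L}$ and $\beta'=\beta^{1+1/L}$ for a terminal test, and set

$$
N'=N_{\rm fix}(\alpha',\beta'),\qquad b_1=\log\frac1{\alpha-\alpha'},\qquad b_0=\log\frac1{\beta-\beta'}. \tag{5}
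$$

**Algorithm 1 (PACE with pool size $N\ge N'$).** Acquire $N$ items and set $S=0$. After every update of $S$, stop with $\widehat H=1$ if $S\ge b_1$, and stop with $\widehat H=0$ if $S\le-b_0$.

1. *Pacing stage.* For $i=1,\dots,N$:
   - Set $h=1$ if $S\ge0$ and $h=0$ otherwise. Set $t=b_h-(2h-1)S$ and $n=N-i+1$.
   - Choose the smallest $j\in\{1,\dots,m_h\}$ that minimizes $|x_{h,j}-t/n|$.
   - Apply rule $a_{h,j}$ to item $i$ and add $Z_i(a_{h,j})$ to $S$.
2. *Recall stage.* Take the items with unknown labels in index order. For each, query the human and add $\ell_X(X_i)-\ell_R(R_i)$ to $S$.
3. *Terminal test.* All labels are now known. Apply to the first $N'$ labels a test with errors at most $(\alpha',\beta')$.

**Theorem 2 (Feasibility).** *PACE is feasible for every $N\ge N'$.*

### 5.3. Cost Analysis

The first estimate matches Theorem 1 at every pool size.

**Proposition 1 (Query cost).** *For every $N\ge N'$ and $h=0,1$, the query cost $Q$ of PACE satisfies $\mathbb E_h[Q]\le\widetilde\Gamma_h(b_h,N)+K$.*

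The second shows that the budget split (5) adds only a bounded number of items, however unbalanced the errors are.

**Lemma 5 (Stability of the floor).** *For all $\alpha,\beta\in(0,1/4]$, we have $N'\le N_{\rm fix}(\alpha,\beta)+K$.*

Let $N^\circ$ attain the minimum in (4), and let $\pi^\star$ be PACE with pool size $\max\{N^\circ,N'\}$.

**Theorem 3 (Optimal cost up to a constant).** *For all $\alpha,\beta\in(0,1/4]$, the policy $\pi^\star$ is feasible and*

$$
\widetilde C(\alpha,\beta)-K(1+\omega)\ \le\ C^*(\alpha,\beta)\ \le\ \max_h\mathbb E_h[C^{\pi^\star}]\ \le\ \widetilde C(\alpha,\beta)+K. \tag{6}
$$

*In particular:*

*(i) If $\omega$ stays bounded, as it does for balanced errors, then $C^*=\widetilde C+O(1)$ and $\max_h\mathbb E_h[C^{\pi^\star}]=C^*+O(1)$.*

*(ii) In every case, $\max_h\mathbb E_h[C^{\pi^\star}]/C^*\le1+K(L^{-1}+\alpha+\beta)$.*

The comparison also holds under each hypothesis separately, so it extends to any weighted average of the two expected costs.

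**Corollary 1 (Simultaneous near-optimality).** *Suppose $\min\{u_0,u_1\}\ge\epsilon L$, and let $\pi$ be any feasible policy. Then PACE with pool size $\max\{N^\pi,N'\}$ has expected cost at most $\mathbb E_h[C^\pi]+K_\epsilon$ under $H_h$, for both $h$. The constant $K_\epsilon$ depends only on $\epsilon$ and the primitives.*

## 6. Expansion of the Optimal Cost

In this section $L\to\infty$ with $u_h=\tau_hL+O(1)$, where $\tau_0,\tau_1>0$ are fixed. Implied constants may depend on the primitives and on this regime.

### 6.1. The Floor up to a Constant

Write $D_h(x)=\mathrm{kl}(x\Vert p_h)$. On $[p_0,p_1]$, the function $D_0$ increases from zero and $D_1$ decreases to zero. Hence a unique $\vartheta\in(p_0,p_1)$ satisfies $\tau_1/D_0(\vartheta)=\tau_0/D_1(\vartheta)$. Call this common value $\nu_{\rm fix}$, and set

$$
w=\frac{-D_1'(\vartheta)}{D_0'(\vartheta)-D_1'(\vartheta)},\qquad \chi=\frac1{2\,[wD_0(\vartheta)+(1-w)D_1(\vartheta)]}.
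$$

**Lemma 6 (Floor asymptotics).** $N_{\rm fix}(\alpha,\beta)=\nu_{\rm fix}L-\chi\log L+O(1)$.

This follows from the classical tail estimate of Bahadur and Ranga Rao (1960). We include the short argument for binomial tails.

### 6.2. The Three Coefficients

Let

$$
F(\nu)=c_{\rm data}\nu+\max_h\Gamma_h(\tau_h,\nu),\qquad \kappa_1=\min_{\nu\ge\nu_{\rm fix}}F(\nu).
$$

The function $F$ is convex and piecewise linear on $[0,\infty)$. If the minimizer defining $\kappa_1$ is not unique, set $\kappa_2=\kappa_3=0$.

Otherwise, let $\nu^*$ be the minimizer, and let $\mathcal H^*$ be the set of $h$ that attain the maximum in $F(\nu^*)$. With sums running over $1\le j<m_h$, define

$$
G(y)=c_{\rm data}y+\max_{h\in\mathcal H^*}\Big\{-y\sum_{j:\,\nu^*x_{h,j}<\tau_h}\delta_{h,j}x_{h,j}+\sum_{j:\,\nu^*x_{h,j}=\tau_h}\delta_{h,j}\,\mathbb E\big(\sigma_{h,j}\sqrt{\nu^*}\,\zeta-x_{h,j}y\big)^+\Big\}.
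$$

Writing $G'_-$ for the left derivative, set

$$
(\kappa_2,\kappa_3)=\begin{cases}\big(\min_{y\in\mathbb R}G(y),\ 0\big),&\nu^*>\nu_{\rm fix},\\[2pt] \big(\min_{y\ge0}G(y),\ \chi\,[G'_-(0)]^+\big),&\nu^*=\nu_{\rm fix}.\end{cases}
$$

Call the instance *critical* if $\nu^*$ is unique and $\tau_h=\nu^*x_{h,j}$ for some $h\in\mathcal H^*$ and $1\le j<m_h$. In a critical instance, the first-order plan applies one AI-first rule to the entire pool.

**Theorem 4 (Three-term expansion).** *We have*

$$
C^*(\alpha,\beta)=\kappa_1L+\kappa_2\sqrt L-\kappa_3\log L+O(1).
$$

*If the instance is not critical, then $\kappa_2=0$ and $C^*=\mathrm{LB}+O(1)$. If it is critical, then $\kappa_2>0$ and $C^*=\mathrm{LB}+\kappa_2\sqrt L+O(\log L)$.*

Criticality needs no coincidence among the primitives, because optimizing the pool size drives it to a kink of $F$. In the following case the pool is determined by a newsvendor fractile. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

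**Corollary 2 (Newsvendor pool size).** *Suppose $\nu^*$ is unique, $\nu^*>\nu_{\rm fix}$ and $\mathcal H^*=\{h\}$. Then $\tau_h=\nu^*x_{h,j}$ for some $1\le j<m_h$, and*

$$
\rho=\frac{c_{\rm data}-\sum_{k<j}\delta_{h,k}x_{h,k}}{\delta_{h,j}x_{h,j}}\in(0,1).
$$

*Put $z=\Phi^{-1}(1-\rho)$.*

*(i) We have $\kappa_2=\delta_{h,j}\sigma_{h,j}\sqrt{\nu^*}\,\varphi(z)$. PACE with pool size $\lceil\nu^*L+z\sigma_{h,j}\sqrt{\nu^*L}/x_{h,j}\rceil$ has worst-case expected cost $C^*+O(1)$.*

*(ii) Let SCALE be tuned as in Theorem 4 of Ham et al. (2026), with a buffer $\Delta$ such that $\Delta/\sqrt L\to\infty$ and $\Delta=o(L)$. Its worst-case expected cost is at least $C^*+(\rho\,\delta_{h,j}-o(1))\Delta$.*

### 6.3. Numerical Illustration

Take the benchmark of Ham et al.: $p_0=0.1$, $p_1=0.2$, a binary judge with sensitivity and specificity $0.8$, $c_{\rm data}=c_{\rm AI}=1$, and $\alpha=\beta$. Then $\nu_{\rm fix}\approx98.77$ and $\chi\approx49.4$.

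For $c_{\rm H}\in\{10,20\}$ there are three vertex rules: AI only, verification of positive reports, and direct human review. Under $H_0$, which is the costlier hypothesis, their information values are about $0.00859$, $0.02832$ and $0.03669$. The formulas give the following rounded values.

| $c_{\rm H}$ | $\nu^*$ | $\kappa_1$ | $\kappa_2$ | $\kappa_3$ | $C^*-\mathrm{LB}$ |
|---|---|---|---|---|---|
| 10 | 98.8 | 217.6 | 0 | 42.9 | $O(1)$ |
| 20 | 116.5 | 232.9 | 58.2 | 0 | $\Theta(\sqrt L)$ |

The reserve condition of Ham et al. fails in both rows, so their bound on the gap is $\widetilde O(\sqrt L)$ in both. In the second row $z\approx-0.81$. The best pool is then asymptotically smaller than the first-order plan, whereas a buffer makes it larger.

## 7. Conclusion

For balanced error targets, and for many unbalanced ones, formula (4) gives the optimal cost of human–AI testing up to a constant. PACE attains it by adjusting its rule to the evidence still needed and by keeping unverified reports available for later review.

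We have not identified the constant term, and the constants in our proofs are not optimized for moderate error levels. When $\omega$ is unbounded, for example when $\beta$ is fixed, (6) locates $C^*$ only to within $O(\omega)$. We also assume that the AI-output model is known. The cost of learning it at this level of precision remains open.

---

# E-Companion

Whenever a hypothesis $h$ is fixed, we drop it from the notation. Expectations are then taken under $H_h$, and $Z_i(a)$ and $S$ denote evidence in favor of $H_h$.

## EC.1. Additional Materials for Section 4

### EC.1.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Given the labels, the reports and the seed can be simulated without knowing the hypothesis. Any policy therefore induces a randomized test on $N^\pi$ labels with the same errors.

Hoeffding's inequality, applied to the test that compares the sample mean with $(p_0+p_1)/2$, gives $N_{\rm fix}\le KL$. The data-processing inequality gives

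$$
N_{\rm fix}J_h\ge\bar u_h\ge\tfrac34u_h-\log2\ge u_h/4
$$

for both $h$, where the last step uses $u_h\ge\log4$. ∎

*Proof of Lemma 2.* Fix $h$. Each vertex of the envelope is the point of at least one rule. By (1), only $\mathsf H$ and $E=\mathcal R$ have information $J$, and $\mathsf H$ is strictly cheaper. This settles $j=m$.

For $1\le j<m$ we have $0<x_j<J$, so a rule at this vertex is a set $E$. Choose $\lambda\in(\lambda_j,\lambda_{j+1})$ with $\lambda d(r)\ne c_{\rm H}$ for all $r$. The rule minimizes $c(a)-\lambda I(a)$ over all rules. By (1), this forces $E=\{r:\lambda d(r)>c_{\rm H}\}$, so the rule is unique.

Finally, $Z_i(a_j)$ has positive mean and $\mathbb Ee^{-Z_i(a_j)}=1$, so it is not constant. The two hypotheses have the same support, so it is nonconstant under both. ∎

### EC.1.2. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Fix the seed and all items other than $i$. Until its first query on item $i$, the run does not depend on $(X_i,R_i)$. If there is no such query, set $A_i=\mathsf{skip}$. If the first query is a human query, set $A_i=\mathsf H$.

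If the first query is an AI query, then until a human query on item $i$ the run depends on that item only through $R_i$. Let $A_i$ be the set of values of $R_i$ for which such a human query eventually occurs. In every case $A_i$ is $\mathcal G_i$-measurable, and the amount spent on item $i$ is at least $C_i(A_i)$.

Given the seed, a possible history occurs exactly when the queried variables take their recorded values. Its probability is therefore a product over items. Item $i$ contributes to the likelihood ratio a factor $1$ if it is untouched, $e^{\ell_R(R_i)}$ if only its report is seen, and $e^{\ell_X(X_i)}$ if its label is seen. In the last case, any factor $f_{X_i}(R_i)$ cancels. The product of these factors is $e^S$. ∎

*Proof of Lemma 4.* We treat $h=1$; the other case is symmetric. Use $y^+\le e^y$ and Lemma 3. On the rejection event,

$$
\mathbb E_1[(u_1-S)^+;\widehat H=1]\le e^{u_1}\mathbb E_1[e^{-S};\widehat H=1]=e^{u_1}\mathbb P_0(\widehat H=1)\le1 .
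$$

On the acceptance event, $(u_1-S)^+\le u_1+e^{-S}$, which contributes at most $\beta u_1+1$. ∎

### EC.1.3. Shortfall Functions

Fix $h$. For $1\le j\le m$, real $t$ and integer $n\ge0$, define

$$
V_j(t,n)=\mathbb E\Big(t-\sum_{i=1}^nZ_i(a_j)\Big)^+,\qquad W(t,n)=\lambda_1t+\sum_{j=1}^{m-1}\delta_jV_j(t,n).
$$

Let $\eta=\frac12\min_{1\le j\le m}(x_j-x_{j-1})$. If $n\ge1$ and $x_j$ is a nearest point to $t/n$ among $x_1,\dots,x_m$, then

$$
t-nx_k\ge\eta n\quad(1\le k<j),\qquad t-nx_k\le-\eta n\quad(j<k\le m). \tag{EC.1}
$$

We also use the identities

$$
\lambda_j=\lambda_1+\sum_{k<j}\delta_k,\qquad c(a_j)=\lambda_1x_j+\sum_{k<j}\delta_k(x_j-x_k). \tag{EC.2}
$$

**Lemma EC.1.**

*(a) We have $(t-nx_j)^+\le V_j(t,n)\le t^++1$. The function $W$ is $\lambda_m$-Lipschitz in $t$, and $|W(t,n+1)-W(t,n)|\le\lambda_mB$.*

*(b) There are numbers $\varepsilon_n>0$ with $\sum_{n\ge0}\varepsilon_n\le K$ such that*

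$$
V_j(t,n)\le t-nx_j+\varepsilon_n\ \text{ if } t-nx_j\ge\eta n-2B,\qquad V_j(t,n)\le\varepsilon_n\ \text{ if } t-nx_j\le-\eta n+2B .
$$

*(c) We have $|W(t,n)-\widetilde\Gamma(t,n)|\le2B\lambda_m$.*

*Proof.* (a) The lower bound is Jensen's inequality. The upper bound follows from $(t-y)^+\le t^++e^{-y}$ and $\mathbb E\exp(-\sum_iZ_i(a_j))=1$. The remaining claims follow from $|Z_i(a_j)|\le B$ and (EC.2).

(b) Put $v=t-nx_j$ and $\Sigma=\sum_{i\le n}(Z_i(a_j)-x_j)$. Then

$$
V_j(t,n)=\mathbb E(v-\Sigma)^+=v+\mathbb E(\Sigma-v)^+ .
$$

For $s>0$ we have $y^+\le e^{sy}/s$, and Hoeffding's lemma gives $\mathbb Ee^{\pm s\Sigma}\le e^{ns^2B^2/2}$. Taking $s=\eta/B^2$ proves both claims with $\varepsilon_n=s^{-1}\exp\{2Bs-n\eta^2/(2B^2)\}$.

(c) The case $n=0$ is trivial. For $n\ge1$ we use the following theorem of Goldstein (2010). If $\xi_1,\dots,\xi_n$ are i.i.d. with mean zero, variance $\sigma^2>0$ and finite third moment, then the distribution function of $\sum_i\xi_i/(\sigma\sqrt n)$ is within $\mathbb E|\xi_1|^3/(\sigma^3\sqrt n)$ of $\Phi$ in $L^1(\mathbb R)$.

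It follows that replacing $\sum_i\xi_i$ by $\sigma\sqrt n\,\zeta$ changes the mean of a 1-Lipschitz function by at most $\mathbb E|\xi_1|^3/\sigma^2$. For $\xi_i=Z_i(a_j)-x_j$ this is at most $2B$. Multiply by $\delta_j$ and sum over $j$. ∎

### EC.1.4. Proof of Theorem 1

Fix $h$ and a feasible policy, and write $u=u_h$ and $N=N^\pi$. Choose $j\in\{1,\dots,m\}$ with $x_j$ nearest to $u/N$. We use the convention $\delta_m=0$.

*Step 1: only one vertex matters.* By (EC.1), (EC.2) and Lemma EC.1(b),

$$
W(u,N)\le Nc(a_j)+\lambda_j(u-Nx_j)+\delta_jV_j(u,N)+K. \tag{EC.3}
$$

*Step 2: a random price.* Let $\psi(y)=1/(1+e^{-y})$, and let $\theta>0$ be a constant chosen in Step 3. Define

$$
Y=u-\sum_{i=1}^NZ_i(a_j),\qquad \Lambda=\lambda_j+\delta_j\psi(\theta Y)\in(0,\lambda_m].
$$

These variables depend on all the labels and reports, whether or not the policy sees them. With the rules $A_i$ of Lemma 3, put

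$$
\Theta_i=C_i(A_i)-C_i(a_j)-\Lambda\,[Z_i(A_i)-Z_i(a_j)].
$$

Since $S=\sum_iZ_i(A_i)$, we have the identity

$$
\sum_iC_i(A_i)+\Lambda(u-S)=\sum_iC_i(a_j)+\Lambda Y+\sum_i\Theta_i . \tag{EC.4}
$$

*Step 3: each $\Theta_i$ has nonnegative mean.* For a rule $a$, define the affine function

$$
\varrho_a(\lambda)=c(a)-c(a_j)-\lambda\,[I(a)-x_j].
$$

It is nonnegative whenever $\lambda$ is the slope of a frontier segment adjacent to $x_j$.

If $j=m$, take $\theta=1$. Then $\Lambda=\lambda_m$, and $\mathbb E[\Theta_i\mid\mathcal G_i]=\varrho_{A_i}(\lambda_m)\ge0$ because item $i$ is independent of $\mathcal G_i$.

Suppose $j<m$. If $\varrho_a(\lambda_j)=\varrho_a(\lambda_{j+1})=0$, then $a$ lies at the vertex, and $a=a_j$ by Lemma 2. Hence

$$
\varrho_*=\min_{a\ne a_j}\,[\varrho_a(\lambda_j)+\varrho_a(\lambda_{j+1})]>0 .
$$

Choose $\theta$, depending only on $h$, $j$ and the primitives, so that $2\delta_j\theta B^2e^{\theta B}\le\varrho_*$.

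Remove item $i$ from the price by setting

$$
w_i=\psi\big(\theta[Y+Z_i(a_j)]\big),\qquad \Lambda_i=\lambda_j+\delta_jw_i .
$$

Both are $\mathcal G_i$-measurable. For $a\ne a_j$,

$$
\varrho_a(\Lambda_i)=(1-w_i)\varrho_a(\lambda_j)+w_i\varrho_a(\lambda_{j+1})\ge\varrho_*w_i(1-w_i).
$$

The logistic function satisfies $\psi'=\psi(1-\psi)$ and $|(\log\psi')'|\le1$. Thus $|\psi(y+v)-\psi(y)|\le|v|e^{|v|}\psi'(y)$, which gives

$$
|\Lambda-\Lambda_i|\le\delta_j\theta Be^{\theta B}\,w_i(1-w_i).
$$

On the event $\{A_i=a_j\}$ we have $\Theta_i=0$. On its complement, which belongs to $\mathcal G_i$, the independence of item $i$ from $\mathcal G_i$ yields

$$
\mathbb E[\Theta_i\mid\mathcal G_i]\ge\varrho_{A_i}(\Lambda_i)-2B\cdot\delta_j\theta Be^{\theta B}\,w_i(1-w_i)\ge0 .
$$

*Step 4: conclusion.* For every real $y$,

$$
y^+-y\psi(\theta y)=|y|\,\psi(-\theta|y|)\le|y|e^{-\theta|y|}\le1/\theta .
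$$

Therefore $\mathbb E[\Lambda Y]\ge\lambda_j(u-Nx_j)+\delta_jV_j(u,N)-\delta_j/\theta$. By Lemma 4, $\mathbb E[\Lambda(u-S)]\le\lambda_m(2+\omega)$. Taking expectations in (EC.4) and using Lemma 3, we obtain

$$
\mathbb E[Q^\pi]\ge Nc(a_j)+\lambda_j(u-Nx_j)+\delta_jV_j(u,N)-K(1+\omega).
$$

Together with (EC.3) and Lemma EC.1(c), this is the first claim. For the second, add $c_{\rm data}N$, maximize over $h$, and apply Lemma 1. ∎

## EC.2. Additional Materials for Section 5

### EC.2.1. Proof of Theorem 2

The final value of the statistic $S$ in Algorithm 1 is the log-likelihood ratio of Lemma 3. Let $\mathcal E_+$ be the event of stopping at the upper boundary. Then

$$
\mathbb P_0(\mathcal E_+)=\mathbb E_1[e^{-S};\mathcal E_+]\le e^{-b_1}=\alpha-\alpha' .
$$

The terminal test is a fixed function of $X_1,\dots,X_{N'}$ and an independent seed. The probability under $H_0$ that it is reached and rejects is therefore at most $\alpha'$. The type-I error is thus at most $\alpha$. The argument for the type-II error is symmetric. ∎

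### EC.2.2. Proof of Proposition 1

Fix the true hypothesis $h$. Let $T\le N$ be the number of items processed in the pacing stage. For $i\le T$, let $S_i$ be the evidence for $H_h$ after item $i$, and let $t_i=b_h-S_i$. Both the event $\{i\le T\}$ and the rule used on item $i$ are determined by the first $i-1$ items.

Call item $i\le T$ *misdirected* if the algorithm uses direction $1-h$ on it. This requires $S_{i-1}\le0$. Let $M$ be the number of misdirected items.

*Step 1: $\mathbb EM\le K$.* For a vertex rule $a$ of either direction, $Z_i(a)$ is nonconstant and $\mathbb Ee^{-Z_i(a)}=1$. By the strict form of Jensen's inequality, there is $\bar\rho<1$ with $\mathbb Ee^{-Z_i(a)/2}\le\bar\rho$ for all these finitely many rules. Induction gives $\mathbb E[e^{-S_{i-1}/2};\,i\le T]\le\bar\rho^{\,i-1}$. Hence

$$
\mathbb EM\le\sum_i\mathbb P(i\le T,\ S_{i-1}\le0)\le\frac1{1-\bar\rho}.
$$

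*Step 2: the pacing stage.* Suppose a correctly directed item is processed at distance $t$ with $n\ge1$ items remaining. Let it use rule $a_j$, and write $Z$ for its evidence. Since $|Z-x_k|\le2B$, (EC.1) allows us to apply Lemma EC.1(b) at $(t-Z,n-1)$ for every $k\ne j$. With Lemma EC.1(a), this gives

$$
\begin{aligned}
k<j:&\quad \mathbb EV_k(t-Z,n-1)\le t-x_j-(n-1)x_k+\varepsilon_{n-1}\le V_k(t,n)-(x_j-x_k)+\varepsilon_{n-1},\\
k=j:&\quad \mathbb EV_j(t-Z,n-1)=V_j(t,n),\\
k>j:&\quad \mathbb EV_k(t-Z,n-1)\le\varepsilon_{n-1}\le V_k(t,n)+\varepsilon_{n-1}.
\end{aligned}
$$

Multiply by $\delta_k$, sum over $k<m$, and use (EC.2):

$$
c(a_j)+\mathbb EW(t-Z,n-1)\le W(t,n)+\lambda_m\varepsilon_{n-1}. \tag{EC.5}
$$

For a misdirected item, Lemma EC.1(a) gives the same inequality for the rule actually used, with the last term replaced by $c_{\rm AI}+c_{\rm H}+2\lambda_mB$. Summing over $i\le T$ and applying Step 1 yields

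$$
\mathbb E[\text{pacing cost}]+\mathbb EW(t_T,N-T)\le W(b_h,N)+K .
$$

Since $t_{T-1}>0$, we have $t_T>-B$ and $W(t_T,N-T)\ge-\lambda_1B$. The expected pacing cost is therefore at most $W(b_h,N)+K$.

*Step 3: the recall stage.* Let $\mathcal E$ be the event that the recall stage is reached and some correctly directed item used a rule other than $\mathsf H$. Outside $\mathcal E$, only misdirected items can be recalled, so there are at most $M$ recall queries.

The event $\mathcal E$ is determined by the history observed in the pacing stage. On it, $T=N$ and $t_N>0$. Given the observed history, the unrevealed labels are independent Bernoulli$(q_h(R_i))$ variables. Each recall query therefore adds evidence with conditional mean at least $d_{\min}=\min_rd_h(r)>0$ and absolute value at most $2B$. The total evidence added before the stage ends is at most $t_N+2B$. By optional stopping, the conditional expected number of recall queries is at most $(t_N+2B)/d_{\min}$.

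It remains to bound $t_N$ on $\mathcal E$. Let $l$ be the last correctly directed item that did not use $\mathsf H=a_m$. By (EC.1) with $k=m$,

$$
t_{l-1}\le(N-l+1)(J-\eta).
$$

At most $M+1$ of the items $l,\dots,N$ used a rule other than $\mathsf H$. Hence, on $\mathcal E$,

$$
t_N\le\Xi+2B(M+1),\qquad\text{where}\quad \Xi=\sum_{l'=1}^N\Big(\sum_{i=l'}^N[J-\eta-Z_i(\mathsf H)]\Big)^+ .
$$

By Lemma EC.1(b),

$$
\mathbb E\,\Xi=\sum_{n=1}^NV_m\big(n(J-\eta),n\big)\le\sum_n\varepsilon_n\le K .
$$

With Step 1, the expected recall cost is at most $K$.

The terminal test makes no queries. Steps 2 and 3 and Lemma EC.1(c) complete the proof. ∎

### EC.2.3. Proof of Lemma 5

Suppose that $N'-n\to\infty$ along a sequence of error targets, where $n=N_{\rm fix}(\alpha,\beta)$. Since $\alpha',\beta'\ge e^{-L-1}$, Lemma 1 gives $N'\le K(L+1)$. Thus $L\to\infty$ and $n\to\infty$, while $(n+1)/L$ stays bounded.

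*Step 1: exponential bounds on the error curves.* The Neyman–Pearson test on $n$ labels can be written as follows: reject when $Y\ge k$. Here $k\in\{1,\dots,n+1\}$, and $Y$ is the label sum plus an independent Bernoulli variable that performs the randomization. For integers $i$, put

$$
\Pi_0(i)=\mathbb P_0(Y\ge i),\qquad \Pi_1(i)=\mathbb P_1(Y<i).
$$

Then $\Pi_0(k)\le\alpha\le1/4$ and $\Pi_1(k)\le\beta\le1/4$. By the law of large numbers, we may pass to a subsequence on which $k/n\to x\in[p_0,p_1]$. For large $n$, define

$$
s_n=\log\frac{\Pi_0(k)}{\Pi_0(k+1)},\qquad t_n=\log\frac{\Pi_1(k+1)}{\Pi_1(k)} .
$$

Convolution preserves log-concavity of sequences (Keilson and Gerber 1971). So $Y$, a sum of independent Bernoulli variables, has a log-concave mass function and log-concave tails. It follows that, for all integers $i$,

$$
\Pi_0(k+i)\le\Pi_0(k)e^{-s_ni},\qquad \Pi_1(k+i)\le\Pi_1(k)e^{t_ni}. \tag{EC.6}
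$$

Applying (EC.6) to $\Pi_0(0)=1$ and $\Pi_1(n+2)=1$ gives

$$
s_n\ge\frac{u_1}{n+1},\qquad t_n\ge\frac{u_0}{n+1}. \tag{EC.7}
$$

*Step 2: limits of the slopes.* If $i_n/n\to y\in(0,1)$, then Cramér's theorem gives

$$
-\tfrac1n\log\Pi_0(i_n)\to\mathrm{kl}(\max\{y,p_0\}\Vert p_0),\qquad -\tfrac1n\log\Pi_1(i_n)\to\mathrm{kl}(\min\{y,p_1\}\Vert p_1).
$$

Both limits are differentiable in $y$. Taking $i=\pm\lfloor\epsilon n\rfloor$ in (EC.6) traps $s_n$ and $-t_n$, up to $o(1)$, between the left and right difference quotients of the respective limits at $x$. Letting $\epsilon\downarrow0$ shows that

$$
s_n\to s=\log\frac{x(1-p_0)}{p_0(1-x)},\qquad t_n\to t=\log\frac{p_1(1-x)}{x(1-p_1)} .
$$

Let $\mu_p(v)=v^{-1}\log(1-p+pe^v)$, with $\mu_p(0)=p$. This continuous function is the average of the strictly increasing function $v'\mapsto pe^{v'}/(1-p+pe^{v'})$ between $0$ and $v$. The latter equals $x$ at $(p,v')=(p_0,s)$ and at $(p,v')=(p_1,-t)$. Hence

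$$
\mu_{p_0}(s)\le x\le\mu_{p_1}(-t).
$$

The first inequality is strict unless $x=p_0$, and the second is strict unless $x=p_1$. At least one is therefore strict. So there are a rational number $y$ and a number $\epsilon_0>0$ such that, for large $n$,

$$
\mu_{p_0}(s_n)+\epsilon_0\le y\le\mu_{p_1}(-t_n)-\epsilon_0 .
$$

*Step 3: adding a bounded number of labels.* Fix an integer $n_1$ such that $n_1y$ is an integer and $n_1\epsilon_0\ge\sup(n+1)/L$. Let $Y'$ be the sum of $n_1$ further labels, and reject when $Y+Y'\ge k+n_1y$. By (EC.6) and (EC.7), the two errors of this test are

$$
\mathbb E_0\,\Pi_0(k+n_1y-Y')\le\alpha\,e^{-n_1s_n[y-\mu_{p_0}(s_n)]}\le\alpha e^{-u_1/L}=\alpha',
$$

$$
\mathbb E_1\,\Pi_1(k+n_1y-Y')\le\beta\,e^{-n_1t_n[\mu_{p_1}(-t_n)-y]}\le\beta e^{-u_0/L}=\beta'.
$$

Thus $N'\le n+n_1$ for large $n$ along the subsequence, which is a contradiction. ∎

### EC.2.4. Proofs of Theorem 3 and Corollary 1

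*Proof of Theorem 3.* Theorems 1 and 2 give feasibility and the first two inequalities in (6). We prove the third.

Since $1-e^{-v}\ge v/2$ on $[0,1]$,

$$
u_h\le b_h=u_h-\log(1-e^{-u_h/L})\le u_h+\log(2L/u_h). \tag{EC.8}
$$

We claim that, for every $N$,

$$
\max_hW_h(b_h,N)\le\max_hW_h(u_h,N)+K. \tag{EC.9}
$$

Let $\underline\lambda=\min_h\lambda_{h,1}$, $\bar\lambda=\max_h\lambda_{h,m_h}$ and $\epsilon=\underline\lambda/(2\bar\lambda)$. If $u_h\ge\epsilon L$, then $b_h-u_h\le\log(2/\epsilon)$, and Lemma EC.1(a) gives $W_h(b_h,N)\le W_h(u_h,N)+K$.

If $u_h<\epsilon L$, then $u_{1-h}=L$. Lemma EC.1(a), (EC.8) and $u_h>1$ give

$$
W_h(b_h,N)\le\bar\lambda\,[\epsilon L+\log(2L)+1]\le\underline\lambda L+K\le W_{1-h}(u_{1-h},N)+K .
$$

This proves (EC.9).

By Lemma 5, the pool size of $\pi^\star$ lies between $N^\circ$ and $N^\circ+K$. Proposition 1, (EC.9) and Lemma EC.1(a),(c) now give

$$
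\max_h\mathbb E_h[C^{\pi^\star}]\le c_{\rm data}N^\circ+\max_h\widetilde\Gamma_h(u_h,N^\circ)+K=\widetilde C+K .
$$

Part (i) is immediate from (6). Part (ii) follows from $\omega\le(\alpha+\beta)L$ and $C^*\ge c_{\rm data}N_{\rm fix}\ge L/K$. ∎

*Proof of Corollary 1.* Here $\omega\le2Le^{-\epsilon L}\le2/\epsilon$, and $b_h-u_h\le\log(2/\epsilon)$ by (EC.8). By Lemmas 1 and 5, the two pool sizes differ by at most $K$. Compare Proposition 1 with Theorem 1, using Lemma EC.1(a),(c). ∎

## EC.3. Additional Materials for Section 6

### EC.3.1. Proof of Lemma 6

Let $Y_n$ be the sum of $n$ labels, and let $k/n$ range over a fixed compact neighborhood of $\vartheta$ in $(p_0,p_1)$. By Stirling's formula, $\mathbb P_h(Y_n=k)$ is within constant factors of $n^{-1/2}e^{-nD_h(k/n)}$. The masses decay geometrically above $k$ under $H_0$, and below $k$ under $H_1$. Hence, uniformly,

$$
\begin{aligned}
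-\log\mathbb P_0(Y_n\ge k)&=nD_0(k/n)+\tfrac12\log n+O(1),\\
-\log\mathbb P_1(Y_n<k)&=nD_1(k/n)+\tfrac12\log n+O(1).
\end{aligned} \tag{EC.10}
$$

Fix a real number $r$ and define

$$
\phi_h(v)=(r-\chi\log L)D_h(\vartheta)+vD_h'(\vartheta)+\tfrac12\log L .
$$

The definitions of $w$ and $\chi$ give $w\phi_0(v)+(1-w)\phi_1(v)=r/(2\chi)$ for every $v$. Since $D_0'(\vartheta)>0>D_1'(\vartheta)$, there is $v=O(\log L)$ with $\phi_0(v)=\phi_1(v)=r/(2\chi)$.

Take $n=\lfloor\nu_{\rm fix}L-\chi\log L+r\rfloor$ and $k=\lfloor n\vartheta+v\rfloor$. Expand (EC.10) at $\vartheta$; the quadratic remainder is $O((\log L)^2/L)$. For large $L$, the two quantities in (EC.10) are within $K_0$ of $u_1+r/(2\chi)$ and $u_0+r/(2\chi)$, respectively, where $K_0$ does not depend on $r$.

If $r>2\chi K_0$, the threshold test meets both targets, so $N_{\rm fix}\le n$. If $r<-2\chi K_0$, it misses both. By the Neyman–Pearson lemma, no test on $n$ labels then meets both, so $N_{\rm fix}>n$. ∎

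### EC.3.2. Proof of Theorem 4

For real $n\ge1$, let

$$
\widetilde F_L(n)=c_{\rm data}n+\max_h\widetilde\Gamma_h(\tau_hL,n),\qquad n_L=\nu_{\rm fix}L-\chi\log L .
$$

The functions $\widetilde\Gamma_h$ are Lipschitz in $t$ and in $n\ge1$. Theorem 3 and Lemma 6 therefore give

$$
C^*=\min_{n\ge n_L}\widetilde F_L(n)+O(1). \tag{EC.11}
$$

Comparing (2) with (3), we also have

$$
LF(n/L)\le\widetilde F_L(n)\le LF(n/L)+K\sqrt n . \tag{EC.12}
$$

*Case 1: the minimizer is not unique.* Then $F=\kappa_1$ on an interval, and convexity gives $F\ge\kappa_1$ everywhere. Choose a minimizer $\nu\ge\nu_{\rm fix}$ with $\nu x_{h,j}\ne\tau_h$ for all $h$ and $j$. At $n=\nu L$, each normal term in (3) differs from its counterpart in (2) by $o(1)$. Hence $C^*=\kappa_1L+O(1)$.

*Case 2: the minimizer $\nu^*$ is unique.* By piecewise linearity, there is $c>0$ with $F(\nu)\ge\kappa_1+c|\nu-\nu^*|$ for $\nu\ge\nu_{\rm fix}$. Since $F$ is Lipschitz, (EC.12) gives

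$$
\widetilde F_L(n)\ge\kappa_1L+c\,|n-\nu^*L|-O(\log L)\qquad(n\ge n_L).
$$

It also gives $\widetilde F_L(\nu^*L)\le\kappa_1L+O(\sqrt L)$. We may therefore restrict (EC.11) to $n=\nu^*L+y\sqrt L$ with $|y|\le\bar y$, for any sufficiently large constant $\bar y$.

Three facts hold uniformly on this range. Hypotheses outside $\mathcal H^*$ do not attain the maximum for large $L$. Terms with $\nu^*x_{h,j}\ne\tau_h$ differ from their counterparts in (2) by $o(1)$. Finally, $\sqrt n=\sqrt{\nu^*L}+O(1)$. Using the symmetry of $\zeta$, we obtain

$$
\widetilde F_L(\nu^*L+y\sqrt L)=\kappa_1L+\sqrt L\,G(y)+O(1). \tag{EC.13}
$$

Let $G^0$ be $G$ with every $\sigma_{h,j}$ set to zero. It is the directional derivative of $F$ at $\nu^*$. Thus $G(y)\ge G^0(y)\ge c|y|$ on the set over which $\kappa_2$ is defined. The minimum defining $\kappa_2$ is therefore attained, and we take $\bar y$ large enough to include a minimizer. Moreover, $\kappa_2>0$ exactly when $G(0)>0$. This happens exactly when the instance is critical, and otherwise $\kappa_2=G(0)=0$.

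If $\nu^*>\nu_{\rm fix}$, the constraint $n\ge n_L$ is slack on this range, and the expansion follows from (EC.13).

If $\nu^*=\nu_{\rm fix}$, the constraint reads $y\ge-y_L$, where $y_L=\chi\log L/\sqrt L$. The function $G$ is the maximum of at most two smooth convex functions. If $G'_-(0)\le0$, then $G$ is nonincreasing on $(-\infty,0]$, so the constrained minimum is $\kappa_2$. If $G'_-(0)>0$, then $G$ is increasing on $[-y_L,\infty)$ for large $L$. In that case $\kappa_2=G(0)$, and the constrained minimum is

$$
G(-y_L)=\kappa_2-y_LG'_-(0)+O(y_L^2).
$$

Since $\sqrt L\,y_L^2\to0$, the expansion follows in both cases.

*Comparison with $\mathrm{LB}$.* We have $\bar u_h=\tau_hL+O(1)$. The same argument with all $\sigma_{h,j}$ set to zero therefore gives $\mathrm{LB}=\kappa_1L-\kappa_3^0\log L+O(1)$, where $\kappa_3^0$ is defined like $\kappa_3$ with $G^0$ in place of $G$. In a noncritical instance, either Case 1 applies or $G=G^0$, so $\kappa_3^0=\kappa_3$. Both statements about $\mathrm{LB}$ follow. ∎

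### EC.3.3. Proof of Corollary 2

Drop the index $h$. Near $\nu^*$ we have $F(\nu)=c_{\rm data}\nu+\Gamma(\tau,\nu)$. A unique interior minimizer must be a kink of this function, so $\tau=\nu^*x_j$ for some $1\le j<m$. The slopes of $F$ to the left and right of $\nu^*$ are $(\rho-1)\delta_jx_j<0$ and $\rho\,\delta_jx_j>0$. Hence $0<\rho<1$.

(i) Substituting $y=v\sigma_j\sqrt{\nu^*}/x_j$ gives

$$
G(y)=\delta_j\sigma_j\sqrt{\nu^*}\,\big[\rho v+\mathbb E(\zeta-v)^+\big],\qquad \mathbb E(\zeta-v)^+=\varphi(v)-v[1-\Phi(v)].
$$

The bracket is minimized at $v=z$, where it equals $\varphi(z)$. The stated pool size exceeds $N'$ for large $L$, because $\nu^*>\nu_{\rm fix}$. Proposition 1, (EC.8) and (EC.13) bound the resulting cost by $\kappa_1L+\kappa_2\sqrt L+O(1)$, which is $C^*+O(1)$.

(ii) By its definition, the pool size of SCALE is one plus an integer minimizer of

$$
c_{\rm data}N+\max_{h'}\Gamma_{h'}(T_{h'},N),\qquad T_{h'}=u_{h'}+\Delta+O(1).
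$$

The minimization is subject to $NJ_{h'}\ge T_{h'}$ and $N\ge N_{\rm fix}(f\alpha,f\beta)$, for a constant $f\in(0,1)$. These constraints are slack near $\nu^*L$, by Lemma 6 and $\nu^*>\nu_{\rm fix}>\tau_{h'}/J_{h'}$.

For large $L$, only $h$ attains the maximum when $N/L$ is near $\nu^*$. The objective is convex, and its slope changes from negative to positive at $T_h/x_j$. The pool size is therefore $N=\nu^*L+\Delta/x_j+O(1)$.

SCALE is feasible (Ham et al. 2026, Theorem 3). By our Theorem 1 and $\widetilde\Gamma\ge\Gamma$, its worst-case expected cost is at least

$$
LF(N/L)-O(1)=\kappa_1L+\rho\,\delta_j\Delta-O(1).
$$

Since $C^*=\kappa_1L+O(\sqrt L)$ and $\sqrt L=o(\Delta)$, the claim follows. ∎
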